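# Tight Running-Time Exponents for Approximating Sum of Radii Clustering and Variants under SETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Sum of Radii (SoR) asks for $k$ balls, centered at data points, that cover $n$ points with the least total radius. Chen, Xu, Xu, and Zhang obtained ratio $2+\varepsilon$ for SoR and $3+\varepsilon$ for Fair SoR in time $f(k,\varepsilon)n^3$. We determine how far such ratios can be lowered as the exponent of $n$ grows, assuming the randomized Strong Exponential Time Hypothesis (SETH). Our main lower bound is for high-dimensional Euclidean space. There, as $\varepsilon\to0$, a $(1+\varepsilon)$-approximation needs exponent $(1-o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$, whatever its dependence on $k$. We give a randomized algorithm that matches this bound, including the leading constant. In general metrics the same algorithm has exponent $\log_2(1/\varepsilon)+O(1)$, which is optimal up to the additive constant. With an extra factor $2^{O(k)}$ in the running time, both exponents extend to Fair SoR, and to Matroid SoR when a linear representation of the matroid is given.

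## Introduction

Center-based clustering summarizes a dataset by a few of its own points. The Sum of Radii (SoR) objective charges each representative for the distance to the farthest point it serves. Its first constant approximation is due to Charikar and Panigrahy (2004). Chen et al. (2024) gave simple algorithms that are fixed-parameter tractable (fpt) in the number $k$ of clusters. Their ratios are $2+\varepsilon$ for SoR and $3+\varepsilon$ under fairness or matroid constraints on the centers. For SoR and its fair variant, their running time is cubic in $n$.

For SoR, ratio $1+\varepsilon$ is now known to be possible if the exponent of $n$ may grow as $\varepsilon$ shrinks. The remaining question is therefore a trade-off: what is the best ratio in time $f(k)n^c$?

We answer this question for large $c$, under SETH. The best ratio is $1+\Theta(2^{-c})$ in general metrics and $1+c^{-(1+o(1))c}$ in Euclidean space. In both cases the exponent is governed by the number of optimal balls that can meet at one place with radii within a factor $1/\varepsilon$ of each other. In a general metric their radii need only double from one ball to the next. In Euclidean space they must grow factorially.

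### Related Work

Gibson et al. (2010) proved that SoR is NP-hard and gave a quasi-polynomial approximation scheme. Grandoni, Gupta, and Yadav (2026a, 2026b) obtained schemes with running times $f(k,\varepsilon)n^{\mathrm{poly}(1/\varepsilon)}$ and $n^{2^{O(1/\varepsilon)}}$. The closest result is a recent preprint (arXiv:2612.42237). It gives a deterministic scheme in time $n^{O(\log(1/\varepsilon))}$, even with outliers, and a matching lower bound from Orthogonal Vectors on metrics close to trees.

Earlier, Banerjee et al. (2025) excluded exact algorithms with running time $n^{o(k)}$ under ETH. Gadekar (2026) excluded schemes with running time $f(k,\varepsilon)n^{O(1)}$ unless W[2] = FPT, using a gap of $2^k-1$ versus $2^k$. Our lower bound for general metrics is a version of these reductions, and we do not claim it as new.

Schemes with running time $f(k,\varepsilon)n^{O(1)}$ do exist in Euclidean space when centers may be placed anywhere (Bandyapadhyay, Lochet, and Saurabh 2023; Drexler et al. 2023). They also exist for SoR and Fair SoR in bounded doubling dimension (Banerjee et al. 2025). Discrete centers are known to rule out such schemes for Euclidean $k$-center, under standard assumptions (Abbasi et al. 2024). We know of no earlier result of this kind for SoR.

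### Problems and Our Contributions

Let $(X,d)$ be a metric on $n$ points, and write $B(c,r)=\{x\in X:d(c,x)\le r\}$. As in Chen et al. (2024), **every center belongs to $X$**. The cost of a set of balls is the sum of their radii. An instance is *Euclidean* if $X$ lies in a Euclidean space of unrestricted dimension.

**Definition 1.** *Each of the following problems asks for a cheapest cover of $X$ by balls whose centers form an admissible set $C$.*

- *In SoR, $C$ is admissible if $|C|\le k$.*
- *In FairSoR, $X$ is partitioned into groups $X_1,\dots,X_m$ with quotas $k_1+\dots+k_m=k$, and $C$ is admissible if $|C\cap X_i|\le k_i$ for all $i$.*
- *In MatSoR, $C$ is admissible if it is independent in a given matroid of rank $k$. In linear MatSoR, the matroid is given by a $k\times n$ matrix.*

Exact quotas can be met by adding balls of radius zero. SoR is a special case of FairSoR and, through a Vandermonde matrix, of linear MatSoR.

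**Definition 2.** *(SETH; Impagliazzo and Paturi 2001) For every $\gamma>0$ there is a $w$ such that no bounded-error randomized algorithm decides $w$-SAT on $\nu$ variables in time $O(2^{(1-\gamma)\nu})$.*

**Our Results.** Put $\Psi(\varepsilon)=\log(1/\varepsilon)/\log\log(1/\varepsilon)$. Theorem 1 is the Euclidean lower bound. Theorems 2–4 give the matching algorithms.

| Metric | Previous upper bound (SoR) | Previous lower bound | This paper |
|---|---|---|---|
| Euclidean | $O(\log(1/\varepsilon))$ | none known to us | $(1\pm o(1))\Psi(\varepsilon)$ |
| General | $O(\log(1/\varepsilon))$ | $\Omega(\log(1/\varepsilon))$ | $\log_2(1/\varepsilon)\pm O(1)$ |

Table 1: The exponent of $n$ for ratio $1+\varepsilon$, as $\varepsilon\to0$, with a factor $f(k,\varepsilon)$ allowed. The last column covers randomized algorithms for SoR, FairSoR and linear MatSoR. Its lower bounds assume SETH.

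Our running times count arithmetic and field operations, with the pairwise distances given. The additive constant in our exponent exceeds $10^6$, so the algorithms settle the asymptotic trade-off but are not practical.

## Euclidean Sum of Radii

In this section, we encode a formula so that every cheap solution consists of $t$ balls whose boundaries pass close to the origin. The center of each ball selects values for a $1/t$ fraction of the variables, as in the split-and-list reductions of Pătraşcu and Williams (2010). Points near the origin test the clauses. We give each value its own coordinate, as Abbasi et al. (2024) do for $k$-center.

The main difficulty is that several large balls might each grow slightly and together replace a smaller one. We prevent this by pointing the balls toward the vertices of a simplex, and by placing on each ball an anchor for every way of sharing out that growth.

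Fix integers $t\ge w\ge3$ and a $w$-CNF formula on $\nu$ variables, padded so that $tw$ divides $\nu$. Divide the variables into $tw$ equal *blocks*, and give $w$ blocks to each of the *levels* $1,\dots,t$. Set

$$\theta=1/t,\quad s=\theta/6,\quad \tau=\theta^3/18,\quad g=s\tau/4,\quad \kappa=\sqrt{1+(w+1)s^2},$$

$$r_i=(64t)^{i-1},\qquad \rho_i=\kappa r_i,\qquad T=\rho_1+\dots+\rho_t .$$

Since $\kappa\le1+\theta/36$, $r_1+\dots+r_i\le(1+\theta/32)r_i$ and $g\le\theta/432$, we have

$$\rho_1+\dots+\rho_i+g\le(1+\theta/8)r_i. \tag{1}$$

Let $v_1,\dots,v_t$ be unit vectors with pairwise inner products $-\theta$, namely $t$ of the $t+1$ vertices of a regular simplex. We also use a vector $f_i$ for each level, a vector $e_{K,a}$ for each block $K$ and assignment $a$ to $K$, and a private vector for each anchor below. These additional vectors are orthonormal and orthogonal to all the $v_i$. The set $X$ has three kinds of points.

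**Candidates.** Each assignment $\alpha$ to the variables of level $i$ gives the point

$$r_i\Big(v_i+sf_i+s\sum_{K\text{ in level }i}e_{K,\alpha|_K}\Big),$$

whose norm is $\rho_i$.

**Tests.** A *forbidden pattern* is a nonempty set $J$ of at most $w$ blocks, with an assignment $\pi$ to them that makes all literals of some clause false. If $n_i$ blocks of $J$ lie in level $i$, the pattern gives the point

$$\tau\Big(\sum_{i=1}^t(n_i-\tfrac12)f_i-\sum_{K\in J}e_{K,\pi|_K}\Big).$$

An assignment satisfies the formula exactly when it extends no forbidden pattern.

**Anchors.** A *type* of level $i$ is a vector $\lambda=(\lambda_j)_{j>i}$ of nonnegative integer multiples of $\theta^2/16$ with sum $\Lambda<1$. Put $u=\sum_{j>i}\lambda_jv_j$, so that $\|u\|\le\Lambda$. Each type gives $t+1$ points

$$r_i\Big(v_i-u+\sqrt{1-\|u\|^2}\;e\Big),$$

each with its own private vector $e$. They lie at distance exactly $r_i$ from $r_iv_i$.

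Finally, set $k=t$.

**Observation 1.** *Let $x$ be the candidate of level $j$ for an assignment $\alpha$.*

*(a) $B(x,\rho_j)$ contains all candidates and anchors of level $j$.*

*(b) Let $y$ be the test for $(J,\pi)$. If $\alpha$ and $\pi$ differ on a common block, then $\|x-y\|\le\rho_j$. Otherwise $\|x-y\|\ge\rho_j+g$.*

*(c) Every anchor $z$ of level $i<j$ and type $\lambda$ satisfies*

$$\|x-z\|\ge\rho_j+\frac{r_i}{\kappa}\big((1+\theta)\lambda_j+\theta(1-\Lambda)\big).$$

*(d) Every point of $X$ that is not a candidate of level $j$ is at distance at least $r_j/2$ from $r_jv_j$.*

*Proof.* (a) Two candidates of level $j$ are at distance at most $r_js\sqrt{2w}\le r_j$. For an anchor $z$ of level $j$, the vectors $z-r_jv_j$ and $x-r_jv_j$ are orthogonal, with squared norms $r_j^2$ and $(\kappa^2-1)r_j^2$.

For (b) and (c), projection onto the direction of $x$ gives, for every vector $z$,

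$$\|x-z\|\ge\rho_j-\langle x,z\rangle/\rho_j. \tag{2}$$

(b) If $\alpha$ and $\pi$ differ on $a$ common blocks, then $\langle x,y\rangle=r_js\tau(a-\frac12)$. Also $\|y\|^2\le3t^2\tau^2=s\tau$. For $a\ge1$ we get $\|x-y\|^2\le\rho_j^2+s\tau-r_js\tau\le\rho_j^2$. For $a=0$, (2) gives $\|x-y\|\ge\rho_j+s\tau/(2\kappa)\ge\rho_j+g$.

(c) Apply (2) with $\langle x,z\rangle=-r_jr_i\big(\theta+\lambda_j-\theta(\Lambda-\lambda_j)\big)$.

(d) Tests, and candidates of other levels, have nonpositive inner product with $v_j$. Anchors of level $j$ are at distance $r_j$. An anchor of level $i<j$ has norm at most $2r_i\le r_j/2$. An anchor $z$ of level $i>j$ has norm at least $\langle z,v_i\rangle\ge r_i\ge2r_j$. □

**Lemma 1.** *If the formula is satisfiable, the optimum is at most $T$. Otherwise it is at least $T+g$.*

*Proof.* A satisfying assignment selects one candidate per level. By Observation 1(a,b), balls of radii $\rho_1,\dots,\rho_t$ at these candidates cover $X$.

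Conversely, take a cover by at most $t$ balls of cost less than $T+g$. We show, for $i=t,\dots,1$, that it has a ball $B_i$ centered at a candidate of level $i$, with radius $\rho_i+\delta_i$ for some $\delta_i\ge0$.

Suppose that $B_{i+1},\dots,B_t$ have been found, and put $E=\sum_{j>i}\delta_j/r_i$. By (1), we have $E<1+\theta/8$, and the radius $r$ of any other ball of the cover satisfies

$$E+r/r_i<1+\theta/8. \tag{3}$$

Among the $t+1$ anchors of any type, one is not a center. Call it *free*. Its private vector is orthogonal to every center.

We first claim that $\kappa\delta_j<\theta r_i$ for all $j>i$. Suppose not. For each $j>i$, let $\lambda_j$ be the least multiple of $\theta^2/16$ strictly greater than $\kappa\delta_j/((1+\theta)r_i)$. Since $\kappa E\le1+\theta/4$,

$$\frac\theta2\le\Lambda\le\frac{\kappa E}{1+\theta}+\frac\theta{16}<1. \tag{4}$$

So $\lambda$ is a type of level $i$. By Observation 1(c), none of $B_{i+1},\dots,B_t$ covers its free anchor. The private coordinate of that anchor forces another ball to have radius

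$$r\ge r_i\sqrt{1-\Lambda^2}\ge r_i(1-\Lambda^2).$$

The middle inequality of (4) gives $E\ge\kappa E-\theta/18\ge(1+\theta)\Lambda-\theta/4$. Hence

$$E+r/r_i\ge1+\Lambda(1+\theta-\Lambda)-\theta/4\ge1+\theta/4,$$

because the concave function $\Lambda(1+\theta-\Lambda)$ is at least $\theta/2$ at both ends of $[\theta/2,1]$. This contradicts (3) and proves the claim.

By the claim and Observation 1(c), the free anchor of level $i$ and type $0$ lies outside $B_{i+1},\dots,B_t$. A ball $B(c,r)$ that covers it has

$$r^2\ge r_i^2+\|c-r_iv_i\|^2 .$$

By (3) and Observation 1(d), $c$ must be a candidate of level $i$. The same inequality then gives $r\ge\rho_i$, completing the induction.

The balls $B_1,\dots,B_t$ form the whole cover, and $\sum_i\delta_i<g$. Since every test is covered, Observation 1(b) shows that the assignment given by their centers extends no forbidden pattern. □

**Theorem 1.** *Assume SETH. For every $\gamma\in(0,1)$, every sufficiently small fixed $\varepsilon>0$ and every function $f$, no bounded-error randomized algorithm computes a $(1+\varepsilon)$-approximation for Euclidean SoR in time $f(k)\,n^{(1-\gamma)\Psi(\varepsilon)}$. This holds even in dimension $O_\varepsilon(\log n)$.*

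*Proof.* Take the width $w\ge3$ that SETH provides for $\gamma/2$. Put $\varepsilon_t=(64t)^{-(t+3)}$, and let $t$ be the largest integer with $\varepsilon_t\ge\varepsilon$. Then $t=(1+o(1))\Psi(\varepsilon)$. For small $\varepsilon$ we therefore have $t\ge w$ and $(1-\gamma)\Psi(\varepsilon)\le(1-\gamma/2)t$.

Each candidate or test is specified by at most $w$ blocks and their values, and there are $O_t(1)$ anchors. Thus $n=O_t(2^{\nu/t})$. From $T\le2(64t)^{t-1}$ and $g=\theta^4/432$ we get $g\ge100\varepsilon_tT$.

The minimum distance is bounded below by a positive function of $t$. A random projection (Johnson and Lindenstrauss 1984) and rounding therefore give rational points in dimension $O_t(\log n)$ that, with high probability, preserve all distances within a factor $1\pm\varepsilon_t$. Centers are data points, so the optimum is preserved within the same factor.

A $(1+\varepsilon)$-approximate solution now costs at most $(1+\varepsilon_t)^2T$ if the formula is satisfiable. Otherwise it costs at least $(1-\varepsilon_t)(1+100\varepsilon_t)T$, which is larger. The construction takes time polynomial in $n$, with an exponent independent of $t$. For small $\varepsilon$, the supposed algorithm would thus decide $w$-SAT in time $O(2^{(1-\gamma/2)\nu})$. □

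## Sum of Radii

In this section, we show that Theorem 1 is tight and find the exponent for general metrics. We use dynamic programming over regions, remembering the optimal balls that cross the boundary of the current region. This approach comes from Gibson et al. (2010) and Banerjee et al. (2024). As in Grandoni, Gupta, and Yadav (2026b), a much larger ball absorbs a region by a slight expansion.

Each remembered ball costs about a factor $n$. To get the right leading constant, we need a sharp count of the large crossing balls. We also need a polynomial-size family of regions in which only $O(1)$ small crossing balls have to be remembered, over all scales together.

Everything up to Lemma 7 applies to all three problems. Fix $\varepsilon\in(0,1/2]$ and an optimal solution $\mathcal B^*$. We assume that its cost OPT is positive, since otherwise $X$ itself is admissible. We start with the standard merging argument.

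**Observation 2.** *Let $\mathcal S\subseteq\mathcal B^*$, and let $c$ be the center of a ball of $\mathcal S$. Every ball centered at $c$ that contains all balls of $\mathcal S$ has radius at least $\mathrm{cost}(\mathcal S)$.*

*Proof.* Replacing $\mathcal S$ by that ball keeps the centers admissible and $X$ covered. □

### Large Balls

**Lemma 2.** *Suppose that $q$ optimal balls, with radii $r_1\ge\dots\ge r_q\ge D>0$, all meet a set $Z$ of diameter at most $D$. Then $r_1\ge2^{q-4}D$. If the instance is Euclidean and $q\ge4$, then also $r_1\ge(q-2)!\,152^{-(q-2)}D$.*

*Proof.* Let $c_i$ be the centers. The first claim is trivial for $q<4$, so assume $q\ge4$. Put $\sigma_i=r_i+\dots+r_{q-1}-D$. Balls $i,\dots,q$ lie in $B(c_q,r_q+D+2r_i)$, so Observation 2 gives $r_i\ge\sigma_{i+1}$ for $i\le q-2$. Hence $\sigma_i\ge2\sigma_{i+1}$. Since $\sigma_{q-2}\ge D$, we obtain $r_1\ge\sigma_2\ge2^{q-4}D$.

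Applying this to balls $j,\dots,l$, with $r_l$ in place of $D$, gives

$$r_l/r_j\le8\cdot2^{-(l-j)}\qquad(j\le l). \tag{5}$$

Now let the instance be Euclidean. For $j<l$, put $x_{jl}=(\|c_j-c_l\|-r_j)/r_l$. Observation 2 for balls $j,l$ and center $c_j$ gives $x_{jl}\ge0$. For balls $j<i<i+1$ and center $c_j$, it gives $x_{ji}r_i\ge r_{i+1}$ or $x_{j,i+1}r_{i+1}\ge r_i$. In either case,

$$x_{ji}+x_{j,i+1}\ge r_{i+1}/r_i. \tag{6}$$

Place the origin in $Z$ and put $u_i=c_i/r_i$. Then $\|c_i\|\le r_i+D$, so $\|u_i\|\le2$. We have

$$(r_j+x_{jl}r_l)^2=\|c_j-c_l\|^2\le(r_j+D)^2+4r_l^2-2\langle c_j,c_l\rangle,$$

and expanding gives

$$x_{jl}\le\frac D{r_l}+\frac{5r_l}{2r_j}-\langle u_j,u_l\rangle .$$

Sum over all $j<l$. By (5) and $D\le r_q$, the first two terms contribute at most $16q$ and $20q$. The third contributes at most $2q$, because $\|\sum_iu_i\|^2\ge0$. Together with (6), this yields

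$$\sum_{i=2}^{q-1}(i-1)\frac{r_{i+1}}{r_i}\le2\sum_{j<l}x_{jl}\le76q\le152(q-2).$$

The $q-2$ summands on the left have product $(q-2)!\,r_q/r_2$. By the AM–GM inequality, this product is at most $152^{q-2}$. □

For general metrics, let $p(\varepsilon)=\lfloor\log_2(1/\varepsilon)\rfloor+4$. For Euclidean instances, let $p(\varepsilon)$ be the largest $q\ge4$ with $(q-2)!\le152^{q-2}/\varepsilon$, which is $(1+o(1))\Psi(\varepsilon)$. By Lemma 2, a set of diameter at most $D$ meets at most $p(\varepsilon)$ optimal balls with radii in $[D,D/\varepsilon]$.

### Small Balls

Following Chen et al. (2024), we try all pairwise distances for the largest optimal radius $R$. Put $D_\ell=4^{-\ell}nR$ and $L=\lceil\log_4(n^2/\varepsilon)\rceil$, so that $D_L\le\varepsilon R/n$.

The *cells of level $0$* are the components of the graph joining points at distance at most $R$. They have diameter at most $D_0$, and each optimal ball lies inside one of them. A *hierarchy* partitions every cell of level $\ell<L$ into cells of level $\ell+1$, each of diameter at most $D_{\ell+1}$. A partition *cuts* a set if that set meets two of its parts.

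For a cell $Z$ of level $\ell$, let $\partial Z$ be the set of optimal balls that meet $Z$ without being contained in it. Call such a ball *small* if its radius is less than $D_\ell$.

We keep new cuts away from old ones as follows. If $\partial Z$ has at most $2^{20}$ small balls, each $B(c,r)\in\partial Z$ with $r<D_{\ell+16}$ defines a *guard* $Z\cap B(c,4D_{\ell+16})$. Otherwise $Z$ has no guards. A partition of $Z$ is *good* if it cuts no guard and cuts at most $2^{16}$ of the optimal balls contained in $Z$. A hierarchy is good if all its partitions are. Guards are used only in the analysis.

**Lemma 3.** *In a good hierarchy, every $\partial Z$ has at most $2^{20}$ small balls.*

*Proof.* We use induction on the level $\ell$ of $Z$. Let $Z_0\supseteq\dots\supseteq Z_\ell=Z$ be its chain of ancestors. For a small ball $B\in\partial Z$, let $j(B)<\ell$ be the last index $j$ with $B\subseteq Z_j$. The partition of $Z_{j(B)}$ cuts $B$, so each index occurs at most $2^{16}$ times.

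Suppose that two small balls $B=B(c,r)$ and $B'$ satisfy $j(B)<j(B')=j\le\ell-16$. Then $B\in\partial Z_j$ and $r<D_{j+16}$. By induction, $B$ defines a guard of $Z_j$. Both balls meet $Z$, so every point of $B'$ is within $4D_\ell\le4D_{j+16}$ of $c$. The guard therefore contains $B'$ and is cut, a contradiction.

Hence at most one index below $\ell-15$ occurs, and at most $16$ indices occur in total. □

### Generating the Regions

We carve out balls with exponentially distributed radii, as in Bartal (1996). Let $Y$ be a nonempty subset of a cell $Z$ of level $\ell$, and put $\Delta=D_\ell/16$. A *step with parameter $b\ge2$* does the following.

1. Choose $x\in Y$ maximizing $|Y\cap B(x,\Delta)|$.
2. Draw $\xi$ from the exponential distribution with rate $\beta=4\ln b/\Delta$.
3. Remove from $Y$ the *piece* $P=Y\cap B(x,\Delta+\min\{\xi,\Delta\})$.

The piece has diameter at most $4\Delta=D_{\ell+1}$. A step has at most $n$ possible pieces, so it can be simulated with random bits up to negligible error.

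The *objects* of $Z$ are its guards and the optimal balls contained in it. The *size* of an object is its diameter. By Observation 2, the balls have total size at most $2D_\ell=32\Delta$. The guards have total size at most $2^{20}\cdot8D_{\ell+16}\le\Delta/8$.

A step *touches* an object if the object is contained in $Y$ and meets $P$. It *splits* the object if, in addition, $P$ does not contain it. Each object is touched at most once. A step is *good* if $\xi\le\Delta$ and one of the following holds:

- It splits no object.
- It splits no guard, splits at most $256$ balls, and touches objects of total size greater than $\Delta/4$.

The total size is at most $33\Delta$, so at most $132$ steps are of the second kind. Since $132\cdot256<2^{16}$, good steps that exhaust $Z$ produce a good partition.

**Lemma 4.** *Start from any $Y\subseteq Z$ and perform $b$ steps with parameter $b$, stopping early if $Y$ becomes empty. All steps are good with probability at least $b^{-134}$.*

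*Proof.* Consider one step, conditioned on the past. Let $G\subseteq[0,\Delta]$ be the set of values of $\xi$ that make it good, and let $h(a)$ be the total size touched when $\xi=a$. The values that split a given object form an interval no longer than its size. Every bad value in $[0,a]$ splits an object that is touched at $a$. Thus, for $a\le\Delta$,

$$|G\cap[0,a]|\ge a-h(a). \tag{7}$$

We claim that $|G|\ge\Delta/4$. If $h(\Delta/2)\le\Delta/4$, this follows from (7). Otherwise every value in $[\Delta/2,\Delta]$ touches total size greater than $\Delta/4$. The values that split a guard have measure at most $\Delta/8$. Those that split more than $256$ balls have measure at most $32\Delta/256=\Delta/8$. The claim follows.

Using (7) again,

$$\mathbb E\big[\mathbf 1_{\rm good}\,e^{\beta h(\xi)}\big]\ge\int_G\beta e^{-\beta|G\cap[0,a]|}\,da=1-e^{-\beta|G|}\ge1-\frac1b .$$

Let $H$ be the total size touched by all the steps. Successive conditioning gives

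$$\mathbb E\big[\mathbf 1_{\rm all\ good}\,e^{\beta H}\big]\ge(1-1/b)^b\ge1/4.$$

Since $H\le33\Delta$, we have $e^{\beta H}\le b^{132}$. The probability is therefore at least $b^{-132}/4\ge b^{-134}$. □

Algorithm 1 repeats each batch of steps often enough to find a good one. Later batches need more repetitions, but they work in sparser parts of the cell.

**Algorithm 1:** Carve$(Y,\ell,b)$

```
if Y is empty or ℓ = L then return
repeat b^136 times
    Y' ← Y
    for at most b steps, while Y' is nonempty do
        remove a piece P from Y' by a step with parameter b
        call Carve(P, ℓ+1, 2) independently b times
    call Carve(Y', ℓ, b²)
```

We call Carve$(Z,0,2)$ independently $n$ times for each cell $Z$ of level $0$. Let $\mathcal F$ consist of all nonempty sets that occur as $Y$, $Y'$ or $P$. We also order the cells of level $0$ and add the union of every prefix, so that $X\in\mathcal F$.

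**Lemma 5.** *With probability at least $7/8$, there is a good hierarchy whose cells lie in $\mathcal F$ and whose partitions can be carried out by successive two-way splits within $\mathcal F$.*

*Proof.* Say that a call *succeeds* if it returns at once, or if in some repetition all steps are good, every piece has a successful call, and the final call succeeds. We show that a call fails with probability at most $1/4$, by induction on $L-\ell$ and then on $|Y|$.

By Lemma 4, one repetition works with probability at least

$$b^{-134}\big(1-b4^{-b}-1/4\big)\ge b^{-135}.$$

So the call fails with probability at most $e^{-b}\le1/4$. Every cell of level $0$ then has a successful call, except with probability $n4^{-n}\le1/8$. These calls give the hierarchy. □

The next bound telescopes over the scales, in the manner of Fakcharoenphol, Rao, and Talwar (2004).

**Lemma 6.** *The size of $\mathcal F$ and the time to construct it are always $(n/\varepsilon)^{O(1)}$.*

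*Proof.* A call with parameter $b$ has at most $b^{139}$ children. The number of leaves of a rooted tree is at most the largest product of the numbers of children along a root-to-leaf path. Fix such a path, and omit its leaf.

Let $Z_\ell$ be the cell of level $\ell$ on the path, and let Carve$(Y_\ell,\ell,b_\ell)$ be the last call at that level. The parameters $2,4,16,\dots,b_\ell$ used at that level have product at most $b_\ell^2$. Suppose that $i_\ell-1$ pieces were removed from $Z_\ell$ to obtain $Y_\ell$. If $b_\ell>2$, the preceding call removed $\sqrt{b_\ell}$ pieces. Hence $b_\ell\le2i_\ell^2$ in all cases.

Put $\phi=\max_{x\in Y_\ell}|Y_\ell\cap B(x,D_\ell/16)|$. By the choice of centers, each removed piece has at least $\phi$ points, and so does $Y_\ell$. Thus $i_\ell\phi\le|Z_\ell|$. The cell $Z_{\ell+2}\subseteq Y_\ell$ has diameter at most $D_\ell/16$, so $|Z_{\ell+2}|\le\phi$. Therefore

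$$i_\ell\le|Z_\ell|/|Z_{\ell+2}|,$$

where cells beyond the end of the path count as having size $1$.

It follows that $\prod_\ell i_\ell\le n^2$. Each recursion tree has at most $\prod_\ell b_\ell^{278}\le(2^Ln^4)^{278}$ leaves, and $2^L\le2n/\sqrt\varepsilon$. Its depth is $O(nL)$, and the work per edge is polynomial in $n$. □

### The Dynamic Program

A *grid ball* has any center in $X$ and radius $(\varepsilon R/n)(1+\varepsilon)^j$, for an integer $0\le j\le\lceil\log_{1+\varepsilon}(n/\varepsilon)\rceil$. Round each optimal ball $B$ up to the nearest grid ball $\widehat B$ with the same center. The rounded solution $\widehat{\mathcal B^*}$ costs at most $(1+2\varepsilon)\mathrm{OPT}$. To *expand* a ball is to multiply its radius by $1+\varepsilon$.

Put $z=p(\varepsilon)+2^{21}$. We derive triples $(Y,\mathcal S,\mathcal A)$, where $Y\in\mathcal F$, $\mathcal S$ is a set of at most $z$ grid balls, and $\mathcal A$ is a multiset of grid balls. The balls of $\mathcal A$ are paid for here, and those of $\mathcal S$ elsewhere. There are four rules.

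- **Stop.** Derive $(Y,\mathcal S,\emptyset)$ if the expanded balls of $\mathcal S$ cover $Y$.
- **Forget.** From $(Y,\mathcal S,\mathcal A)$ derive $(Y,\mathcal S\cup\{B\},\mathcal A)$, for $B\notin\mathcal S$.
- **Open.** From $(Y,\mathcal S\cup\{B\},\mathcal A)$ derive $(Y,\mathcal S,\mathcal A+\{B\})$.
- **Split.** From $(Y_1,\mathcal S,\mathcal A_1)$ and $(Y_2,\mathcal S,\mathcal A_2)$ with $Y_1\cap Y_2=\emptyset$, derive $(Y_1\cup Y_2,\mathcal S,\mathcal A_1+\mathcal A_2)$.

In every derivable triple, the expanded balls of $\mathcal S$ and $\mathcal A$ together cover $Y$.

**Lemma 7.** *In the event of Lemma 5, a triple $(X,\emptyset,\mathcal A)$ is derivable in which $\mathcal A$ is a subset of $\widehat{\mathcal B^*}$, without repetitions.*

*Proof.* Call a cell $Z$ of level $\ell$ *absorbed* if some $B\in\partial Z$ has radius at least $D_\ell/\varepsilon$. The expansion of $\widehat B$ then covers $Z$. If $Z$ is not absorbed, Lemmas 2 and 3 give $|\partial Z|\le p(\varepsilon)+2^{20}$.

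For each cell $Z$ that is not absorbed, we derive $(Z,\widehat{\partial Z},\mathcal A)$, where $\mathcal A$ consists of roundings of distinct optimal balls contained in $Z$. We use downward induction on the level.

At level $L$, if $Z$ contains no optimal ball, then $\partial Z$ covers $Z$ and Stop applies. If $Z$ contains an optimal ball $B$, then $\widehat B$ has radius at least $D_L$ and covers $Z$. We apply Stop and then Open.

At a level $\ell<L$, let $\mathcal S$ consist of $\partial Z$ and the optimal balls inside $Z$ that its partition cuts. Then $|\mathcal S|\le z$, and $\partial P\subseteq\mathcal S$ for every child $P$. We obtain a triple $(P,\widehat{\mathcal S},\mathcal A_P)$ by Stop if $P$ is absorbed, and by induction and Forget otherwise. We combine the children by Split and apply Open to each cut ball. No ball is used twice, because the children are disjoint and a cut ball is contained in none of them.

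Cells of level $0$ have $\partial Z=\emptyset$, and Split combines them into $X$. □

**Theorem 2.** *For $\varepsilon\in(0,1/2]$, a $(1+\varepsilon)$-approximation for SoR can be computed with probability at least $3/4$ in time*

$$2^{O(\log^2(1/\varepsilon))}\,n^{\log_2(1/\varepsilon)+O(1)}.$$

*For Euclidean instances, the exponent of $n$ is $(1+o(1))\Psi(\varepsilon)$ as $\varepsilon\to0$.*

*Proof.* For each $Y$, $\mathcal S$ and $j\le k$, store a cheapest derivable $\mathcal A$ with $j$ balls. The rules let us fill the table in lexicographic order of $(|Y|,j,|\mathcal S|)$.

Take the cheapest entry for $(X,\emptyset)$ over all guesses of $R$, expand its balls, and keep only the largest ball at each center. Any such output is feasible. By Lemmas 5 and 7, with the required probability it costs at most $(1+\varepsilon)(1+2\varepsilon)\mathrm{OPT}\le(1+5\varepsilon)\mathrm{OPT}$.

There are $O(n\varepsilon^{-1}\ln(n/\varepsilon))$ grid balls. Since $(\ln(n/\varepsilon))^z\le z!\,n/\varepsilon$ and $z=O(\log(1/\varepsilon))$, there are at most $2^{O(\log^2(1/\varepsilon))}n^{z+1}$ sets $\mathcal S$. By Lemma 6, all other factors are $(n/\varepsilon)^{O(1)}$. Running the algorithm with $\varepsilon/5$ gives exponent $p(\varepsilon/5)+O(1)$, as claimed. □

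For completeness, we prove the corresponding lower bound for general metrics. It uses the doubling radii of Gibson et al. (2010) and the gap of Gadekar (2026).

**Lemma 8.** *Assume SETH, and fix an integer $t\ge4$ and a real $c<t$. SoR with $k=t$ has no bounded-error $(1+2^{-t})$-approximation in time $O(n^c)$.*

*Proof.* Divide the $\nu$ variables of a $w$-CNF formula into $t$ equal levels, and put $r_i=2^{i-1}$. Level $i$ has $t+1$ anchors and one candidate for each assignment to its variables. There is also one vertex for each clause. Join each candidate of level $i$, by edges of length $r_i$, to all other vertices of its level and to the clauses it satisfies. Take the shortest-path metric, truncated at $2^t$. A satisfying assignment gives a cover of cost $2^t-1$.

Conversely, take a cover of cost at most $2^t-1$. Suppose that, for each $j>i$, it has a ball of radius $r_j+\delta_j\ge r_j$ at a candidate of level $j$. The $\delta_j$ and the remaining radii sum to less than $2r_i$. Pick an anchor of level $i$ that is not a center. It is at distance at least $r_j+2r_i$ from the candidates of level $j>i$, and at least $2r_i$ from every other point except the candidates of level $i$. Hence the cover has a ball of radius at least $r_i$ at a candidate of level $i$.

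By induction there is such a ball at every level, and the cost bound forces all $\delta_j=0$. Every clause is then adjacent to a center, so the formula is satisfiable. Distances are integers, so an unsatisfiable formula has optimum at least $2^t>(1+2^{-t})(2^t-1)$.

The instance has $n=O(2^{\nu/t})$ points and takes $O(n^3)$ time to build. The supposed algorithm would decide $w$-SAT in time $O(2^{\nu\max\{c,3\}/t})$ for every $w$, contradicting SETH. □

## Fair Sum of Radii

The solution in Lemma 7 uses only optimal centers. To respect the quotas, it is therefore enough to count the centers taken from each group.

**Theorem 3.** *Theorem 2 holds for FairSoR, with the running time multiplied by $\prod_{i=1}^m(k_i+1)^2\le4^k$.*

*Proof.* Replace the index $j$ by a vector $(j_1,\dots,j_m)$ with $0\le j_i\le k_i$, which counts the balls of $\mathcal A$ centered in each group. Open increases one coordinate, and Split adds two vectors. The derivation of Lemma 7 stays within the quotas, so the table finds a solution that costs no more. Removing repeated centers cannot violate a quota. □

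## Matroid Sum of Radii

For a matroid, counts no longer determine which partial solutions can be combined. Say that a set $C$ *fits* a set $W$ if they are disjoint and $C\cup W$ is independent. We use the following theorem on representative families.

**Lemma 9** (Fomin et al. 2016). *Let a matroid of rank $k$ be given by a $k\times n$ matrix, and let $\mathcal C$ be a family of independent sets of size $j$ with nonnegative weights. With $2^{O(k)}|\mathcal C|^{O(1)}$ operations, one can find a subfamily of at most $\binom kj$ sets with the following property. Whenever some $C\in\mathcal C$ fits a set $W$, a member of the subfamily of no greater weight also fits $W$.*

**Theorem 4.** *Theorem 2 holds for linear MatSoR, with the running time multiplied by $2^{O(k)}$.*

*Proof.* Allow only those $\mathcal A$ whose centers are distinct and independent. The derivation of Lemma 7 meets this restriction. For each $(Y,\mathcal S,j)$, apply the four rules to the stored solutions of earlier entries. Reduce the resulting family by Lemma 9, with costs as weights.

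We claim that whenever the centers of a derivable $\mathcal A$ fit $W$, so do the centers of a stored solution for the same entry of no greater cost. We use induction on the derivation. Stop and Forget are immediate. For Open, add the new center to $W$ and apply the induction hypothesis. For Split, first replace $\mathcal A_1$, with the centers of $\mathcal A_2$ added to $W$. Then replace $\mathcal A_2$, with the centers of the first replacement added to $W$. The reduction by Lemma 9 preserves the claim.

Taking $W=\emptyset$ at the root gives the approximation guarantee. Each entry stores at most $2^k$ solutions, which gives the running time. □

**Corollary 1.** *Assume SETH. For each of SoR, FairSoR and linear MatSoR, as $c\to\infty$, the infimum of the ratios achievable in randomized time $f(k)n^c$ is $1+\Theta(2^{-c})$ in general metrics and $1+c^{-(1+o(1))c}$ on Euclidean instances.*

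*Proof.* The lower bounds are Lemma 8 and Theorem 1, and the upper bounds are Theorems 2–4. Solve $c=\log_2(1/\varepsilon)\pm O(1)$ and $c=(1\pm o(1))\Psi(\varepsilon)$ for $\varepsilon$. □

## Conclusion

Under SETH, we have determined the leading term of the exponent needed to approximate SoR, FairSoR and linear MatSoR, in both general and Euclidean metrics. With centers restricted to the data, Euclidean structure saves a factor of order $\log\log(1/\varepsilon)$ in the exponent, and no more.

Our bounds do not determine the best ratio at small exponents, such as the cubic time of Chen et al. (2024). Theorem 4 also does not cover matroids given only by an independence oracle. Finally, the Euclidean part of Lemma 2 relies on inner products, and we do not know the exponent in $\ell_p$ for finite $p\ne2$.

## References

Abbasi, F.; Banerjee, S.; Byrka, J.; Chalermsook, P.; Gadekar, A.; Khodamoradi, K.; Marx, D.; Sharma, R.; and Spoerhase, J. 2024. Parameterized Approximation for Robust Clustering in Discrete Geometric Spaces. In *ICALP*.

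arXiv:2612.42237. Minimum Sum of Radii with Outliers: A Deterministic PTAS in $n^{O(\log(1/\varepsilon))}$ Time. Preprint.

Bandyapadhyay, S.; Lochet, W.; and Saurabh, S. 2023. FPT Constant-Approximations for Capacitated Clustering to Minimize the Sum of Cluster Radii. In *SoCG*.

Banerjee, S.; Bartal, Y.; Gottlieb, L.-A.; and Hovav, A. 2024. Novel Properties of Hierarchical Probabilistic Partitions and Their Algorithmic Applications. In *FOCS*.

Banerjee, S.; Bartal, Y.; Gottlieb, L.-A.; and Hovav, A. 2025. Improved Fixed-Parameter Bounds for Min-Sum-Radii and Diameters $k$-Clustering and Their Fair Variants. arXiv:2501.17708.

Bartal, Y. 1996. Probabilistic Approximation of Metric Spaces and Its Algorithmic Applications. In *FOCS*, 184–193.

Charikar, M.; and Panigrahy, R. 2004. Clustering to Minimize the Sum of Cluster Diameters. *J. Comput. Syst. Sci.*, 68(2): 417–441.

Chen, X.; Xu, D.; Xu, Y.; and Zhang, Y. 2024. Parameterized Approximation Algorithms for Sum of Radii Clustering and Variants. In *AAAI*.

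Drexler, L.; Hennes, A.; Lahiri, A.; Schmidt, M.; and Wargalla, J. 2023. Approximating Fair $k$-Min-Sum-Radii in Euclidean Space. arXiv:2309.00834.

Fakcharoenphol, J.; Rao, S.; and Talwar, K. 2004. A Tight Bound on Approximating Arbitrary Metrics by Tree Metrics. *J. Comput. Syst. Sci.*, 69(3): 485–497.

Fomin, F. V.; Lokshtanov, D.; Panolan, F.; and Saurabh, S. 2016. Efficient Computation of Representative Families with Applications in Parameterized and Exact Algorithms. *J. ACM*, 63(4).

Gadekar, A. 2026. On the Parameterized Approximability of (Mergeable) Sum of Radii Clustering. arXiv:2605.06398.

Gibson, M.; Kanade, G.; Krohn, E.; Pirwani, I. A.; and Varadarajan, K. R. 2010. On Metric Clustering to Minimize the Sum of Radii. *Algorithmica*, 57(3): 484–498.

Grandoni, F.; Gupta, A.; and Yadav, J. 2026a. FPT Approximation Schemes for Min-Sum Radii and Min-Sum Diameters Clustering. arXiv:2605.10895.

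Grandoni, F.; Gupta, A.; and Yadav, J. 2026b. A PTAS for the Minimum Sum of Radii Problem. arXiv:2612.20647.

Impagliazzo, R.; and Paturi, R. 2001. On the Complexity of $k$-SAT. *J. Comput. Syst. Sci.*, 62(2): 367–375.

Johnson, W. B.; and Lindenstrauss, J. 1984. Extensions of Lipschitz Mappings into a Hilbert Space. *Contemp. Math.*, 26: 189–206.

Pătraşcu, M.; and Williams, R. 2010. On the Possibility of Faster SAT Algorithms. In *SODA*, 1065–1075.
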